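# Adaptive Influence Maximization under a Round Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive seeding strategy chooses seed users while it watches influence spread through a social network. Tong, Wu, Tang and Du proved that a greedy strategy is a $(1-1/e)$-approximation in the Dynamic Independent Cascade model, provided that it waits for each cascade to end before seeding again. They left open the case of a limited number of rounds. We show that unlimited waiting is unnecessary. For every limit $T$ and every $\varepsilon>0$, a polynomial-time strategy that runs for $O(T/\varepsilon^5)$ rounds activates, in expectation, a $1-1/e-\varepsilon$ fraction of what the best adaptive strategy activates in $T$ rounds. It uses no extra seeds, the factor in time depends on neither the network nor the budget, and the constant $1-1/e$ is best possible. We also obtain the ratio $\Omega(\delta^3)$ within $\lceil(1+\delta)T\rceil$ rounds, and the ratio $\Omega(\log\log N/\log N)$ within exactly $T$ rounds on networks of $N$ nodes.

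## 1 Introduction

A campaign in a social network starts from a few seed users and relies on them to pass the message on. The influence maximization problem asks for seeds that reach as many users as possible [2]. Since diffusion is random, it pays to hold part of the budget back and spend it after seeing what the first seeds have done.

Tong et al. [1] study such strategies in the Dynamic Independent Cascade (DIC) model, where seeding can fail and propagation probabilities are random. Their strategy, A-Greedy, seeds one node, waits until the diffusion has stopped, and repeats. Their main theorem says that it achieves a $1-1/e$ fraction of the adaptive optimum.

That theorem puts no price on time. A campaign usually has a closing date, and A-Greedy may still be waiting on its first seed when the date arrives. The last section of [1] therefore asks for strategies with a provable guarantee under a round limit. In this paper we show that the ratio of [1] can be reached, up to $\varepsilon$, against the optimum for any round limit, in time proportional to that limit.

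### 1.1 Related Work and Technique

The ratio $1-1/e$ is due to Kempe et al. [2] for non-adaptive seeding, and to Golovin and Krause [4] for adaptive seeding in the classic cascade model with complete observations. Maximum coverage is a special case in which two rounds suffice and further rounds are useless. By Feige [3], no polynomial-time strategy has a better constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The adaptive analysis depends on waiting. Vaswani and Lakshmanan [5] show that adaptive submodularity fails when cascades are unfinished, and Tong and Wang [6] withdraw the claim of [1] that the greedy ratio extends to that case. The closest work on our problem is by Tong, Wang, Dong and Li [7]. They prove hardness results and a lower bound on the adaptivity gap. Their strategies have guarantees when there is one diffusion round, no limit, or no randomness. For a general limit $T$ and budget $B$, we know of no earlier ratio beyond the immediate $\Omega(1/B)$ and $\Omega(1/T)$. The work on partial feedback [8], myopic feedback [9] and batched selection [10] counts the spread after all cascades have finished.

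The closest technique is the depletion argument of de Azevedo and Hennebelle [11]. Without a round limit, they bound the adaptivity gap by $O(\log N/\log\log N)$ by repeatedly deleting the nodes that a batch of seeds activates. Under a limit these nodes cannot be deleted, because it may be valuable to reach them earlier. We give them expiry times instead. We then show that, with a small head start, boundedly many cascades reduce the remaining surplus by a constant factor.

Several tools are borrowed. We use the reverse search of Borgs et al. [12], a game between competing cascades as in Bharathi et al. [13], and the exchange of two realizations along a decision tree as in Gladkov [14]. We pass from independent to shared edges one edge at a time, as in the usual proof of the van den Berg–Kesten inequality [15].

### 1.2 Contribution

Let $OPT_T$ be the best expected spread of an adaptive strategy with $B$ seeds and $T$ rounds. On every DIC network we obtain the following in polynomial time, with $B$ seeds.

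| Rounds used | Fraction of $OPT_T$ | Result |
|---|---|---|
| $O(T/\varepsilon^5)$ | $1-1/e-\varepsilon$ | Theorem 2 |
| $\lceil(1+\delta)T\rceil$ | $\Omega(\delta^3)$ | Theorem 3 |
| $T$ | $\Omega(\log\log N/\log N)$ | Theorem 4 |

The first line is the main result. Up to $\varepsilon$, the guarantee of [1] is its case $T=N+B$. The hidden constants are absolute but, in the first two lines, very large. We do not obtain a constant ratio within exactly $T$ rounds.

Sec. 2 sets up the problem. Sec. 3 presents and analyzes the adaptive strategy. Sec. 4 treats tighter limits, and Sec. 5 lists open questions.

## 2 Problem Setting

### 2.1 DIC Model

A network is a directed graph $G=(V,E)$ with $N$ nodes. Each attempt to seed a node $u$ succeeds independently with probability $q_u$. Each edge $e$ has an independent random propagation probability $X_e$ with known mean $p_e$. Thus $e$ is *live* with probability $p_e$, independently of the other edges.

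Seeding step $i$ precedes round $i$. An inactive node is activated in round $i$ if an attempt on it in step $i$ succeeds, or if it has a live edge from a node activated in round $i-1$. We write $G-A$ for the network with the nodes of $A$ removed.

### 2.2 Adaptive Seeding Strategy

In each step a strategy attempts a set of nodes, making at most $B\le N$ attempts in all. In [1, Sec. 3] it observes the past rounds and the values $X_e$ on edges leaving active nodes. We even let the optimal strategy see which of these edges are live. This can only increase $OPT_T$, and the values $X_e$ then carry no further information. Our own strategies observe only the set of active nodes.

**Problem 1.** Given $G$, $B$ and $T$, find a strategy whose expected spread is comparable to $OPT_T=OPT_T(G)$, the largest expected number of nodes that a strategy can activate by round $T$.

A round with no attempt and no activation can be skipped. Hence $OPT_{N+B}$ is the optimum without a limit, and we may assume $T\le N+B$.

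**Definition 1.** A *ticket* is a pair $x=(u,i)$ with $u\in V$ and $1\le i\le T$. It stands for an attempt on $u$ in step $i$. A *schedule* is a set $S$ of tickets. Let $\sigma_H(S)$ be the expected number of nodes that $S$ activates by round $H$, and let
$$\Delta_H(S)=\max_x\big(\sigma_H(S\cup\{x\})-\sigma_H(S)\big).$$

A schedule is a non-adaptive strategy. Attempts on nodes that are already active can be omitted without effect.

### 2.3 An Example

**Example 1.** Let $G$ consist of $B$ disjoint directed paths of $BT$ nodes each, with all probabilities equal to one. Seeding all heads at once gives $OPT_T=BT$. A-Greedy seeds one head and waits. After $cT$ rounds, where $c\le B$, it has only a $c/B$ fraction of $OPT_T$. It therefore needs $\Omega(BT)$ rounds to reach any constant ratio.

## 3 Greedy Algorithm

We build schedules by the following rule.

**Rule 1.** Given a size $b\le B$ and a horizon $H\ge T$, start from the empty schedule. Repeat $b$ times: add the ticket with the largest estimated marginal gain in $\sigma_H$.

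Sec. 3.5 shows that for any accuracy $\eta\in(0,1)$, the output $S$ satisfies, with probability at least $1-\eta$,
$$\Delta_H(S)\le(1+\eta)\,\sigma_H(S)/b\qquad\text{and}\qquad\Delta_H(\emptyset)\le(1+\eta)\,\sigma_H(S).\tag{1}$$

**Algorithm 1 (T-Greedy).** Put $\eta=\varepsilon/6$ and $b=\max\{1,\lfloor\eta^5B/C\rfloor\}$, where $C$ is the absolute constant of Theorem 1. Split $B$ into $J=\lceil B/b\rceil$ positive integers $b_1,\dots,b_J\le b$. For $j=1,\dots,J$:

1. Observe the set $A_j$ of active nodes.
2. Apply Rule 1 to $G-A_j$ with size $b_j$, horizon $2T$ and accuracy $\eta$.
3. Start the resulting schedule in the next step, and let $2T$ rounds pass.
4. If $B<1/\eta$, let $w_jT$ more rounds pass, where $w_j$ is drawn independently and uniformly from $\{0,\dots,\lceil1/\eta\rceil-1\}$.

The analysis has four parts. We first extend the model by expiry times. We then bound the gain from a sequence of adaptively chosen cascades. From this we derive an upper bound on $OPT_T$ in terms of a single schedule. Finally we apply that bound to each stage of T-Greedy.

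### 3.1 Transformation

As in [1], we represent attempts by extra nodes. The *auxiliary graph* adds each ticket $x=(u,i)$ to $G$ as a node with a single edge $(x,u)$, live with probability $p_{(x,u)}=q_u$. Round $i$ takes place at time $i$. The ticket can be selected only at its *release time* $r(x)=i-1$, after the other activations at that time. Only nodes of $V$ count toward the spread.

A *realization* $\omega$ gives each edge of the auxiliary graph a random state, live or dead. We write $\omega(z)$ for the states of the edges leaving $z$.

**Definition 2.** An *expiry function* $D$ assigns a real number $D(z)\le T+1$ to each node of the auxiliary graph. Under $D$, node $z$ can be activated only at times strictly before $D(z)$. Let $OPT(D)$ be the best expected spread under $D$ of an adaptive strategy that selects at most $B$ tickets.

For the constant function $\bar D\equiv T+1$ we have $OPT(\bar D)=OPT_T$.

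**Definition 3.** Let $S$ be a schedule and $t$ a real number. A walk $z_0,\dots,z_n$ of live edges with $z_0\in S$ is *admissible* for $(S,t,D)$ if $r(z_0)+t+k<D(z_k)$ for all $k$. The *cascade* $(S,t,D)$ gives each node $z$ an arrival time $a(z)$. This is the least value of $r(z_0)+t+n$ over admissible walks ending at $z$, or $\infty$ if there is none. Put
$$f(S,t,D)=\mathbb E\,|\{v\in V:a(v)<\infty\}|.$$

A negative shift $t$ is a head start. A cascade can be generated in order of time, reading $\omega(z)$ only at time $a(z)$. We write $D\wedge a$ for the pointwise minimum, and $f(x,t,D)$ for $f(\{x\},t,D)$.

**Property 1.** The function $f$ is nondecreasing in $D$ and nonincreasing in $t$. As an average of coverage functions, it is monotone and submodular in $S$. For $\delta\ge0$,
$$f(S,-\delta T,\bar D)=\sigma_{\lceil(1+\delta)T\rceil}(S).$$

**Property 2.** Let $\omega$ and $\tilde\omega$ be independent realizations. Visit the nodes in an adaptive order. At each node $z$, decide which of $\omega(z)$ and $\tilde\omega(z)$ to keep before reading either. Then the kept values have the law of a realization.

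Indeed, each kept value has the correct law given everything read earlier.

**Lemma 1.** $OPT(D)\le B\max_x f(x,0,D)$.

*Proof.* Trace each activated node back to one selected ticket. The nodes traced to $x$ are reached by walks admissible for $(\{x\},0,D)$ whose edges were unobserved when $x$ was selected. Given the history at that moment, their expected number is at most $f(x,0,D)$. Sum over the at most $B$ selections. ∎

The next lemma replaces the deletion of active nodes.

**Lemma 2.** If $a$ denotes the arrival times of the cascade $(S,t,D)$, then
$$OPT(D)\le f(S,t,D)+\mathbb E\,OPT(D\wedge a).$$

*Proof.* Generate $a$ from $\omega$, and let $\tilde\omega$ be independent of $\omega$. Run a deterministic optimal strategy for $D$ as follows. When a node $z$ is activated at time $s(z)$, call it *early* if $s(z)<a(z)$. Use $\tilde\omega(z)$ for its outgoing edges if it is early, and $\omega(z)$ otherwise.

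This hybrid run has the law of an ordinary run. To see this, fix a possible transcript. It determines the times $s(z)$, where we put $s(z)=-\infty$ for nodes never activated. Keep $\omega(z)$ if $a(z)\le s(z)$, and keep $\tilde\omega(z)$ otherwise. By Property 2, applied in order of arrival time, the kept values form a realization. By induction on time, the hybrid run produces the transcript exactly when the kept values agree with it. So the transcript has its ordinary probability.

Activated nodes that are not early have finite $a$. They contribute at most $f(S,t,D)$ in expectation.

Suppose a node $z$ that is not early activates $z'$. Then $(z,z')$ is live in $\omega$ and $a(z)+1\le s(z')<D(z')$. Hence $a(z')\le s(z')$, and $z'$ is not early. So each early node is a selected ticket, or is activated by an early node along an edge live in $\tilde\omega$.

It follows by induction that the same tickets, under $D\wedge a$ and in $\tilde\omega$, activate each early node $z$ by time $s(z)$. The hybrid run reads $\tilde\omega$ only at early nodes. For fixed $\omega$ it is therefore a legal strategy under $D\wedge a$, and early nodes contribute at most $OPT(D\wedge a)$ in conditional expectation. ∎

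We also need a cascade that no fixed ticket can overtake by much.

**Lemma 3.** Fix $D$, $t$ and an integer $n\ge1$, and let $\varphi=\max_{|S|\le n}f(S,t,D)$. There is a random schedule $Z$ with $|Z|\le n-1$ such that the arrival times $a$ of $(Z,t,D)$ satisfy
$$\mathbb E\,f(x,t,D\wedge a)\le\varphi/n\quad\text{for every ticket }x.$$

*Proof.* Let each of $n$ players choose a ticket $x$ and start the cascade $(\{x\},t,D)$, all in one realization. A player wins $v\in V$ if her cascade reaches $v$ strictly before every other cascade does. Her payoff is the expected number of nodes she wins. The payoffs sum to at most $\varphi$.

Every finite game has a mixed Nash equilibrium [16]. Take one, choose a player with payoff at most $\varphi/n$, and let $Z$ be the set of the other players' tickets. Then no ticket wins more than $\varphi/n$ nodes in expectation against $Z$.

Fix $Z$ and $x$. Generate $a$ from $\omega$, and generate the arrival times $\tilde a$ of $(\{x\},t,D\wedge a)$ from an independent $\tilde\omega$. Let $F=\{z:\tilde a(z)<\infty\}$. Form $\omega^\circ$ by keeping $\tilde\omega$ on $F$ and $\omega$ elsewhere. If the two cascades are run together in order of time, membership of $z$ in $F$ is known when $z$ is first reached by either. So $\omega^\circ$ is a realization by Property 2.

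In $\omega^\circ$, ticket $x$ reaches each $z\in F$ by time $\tilde a(z)$. Consider a walk in $\omega^\circ$ that is admissible for $(Z,t,D)$ and ends at $v\in F$. Let $z$ be its first node in $F$. The walk up to $z$ is live in $\omega$, so it reaches $z$ no earlier than $a(z)>\tilde a(z)$. The cascade of $x$ can follow the rest of the walk and reach $v$ strictly sooner. Thus $x$ wins every node of $F\cap V$, and averaging proves the lemma. ∎

### 3.2 Repeated Cascades

Lemma 3 controls a ticket chosen before the cascade of $Z$ is seen. We now control $m$ schedules, each chosen after the cascades of the previous ones are seen. The important feature of the bound is that the spread of $Z$ is multiplied by $\sqrt m$ and not by $m$.

Fix an expiry function $D_0$, a shift $t\ge-T$, a delay $\ell>0$, and a rule that assigns a schedule to each expiry function. In *phase* $i=1,\dots,m$, let $S_i$ be the schedule assigned to $D_{i-1}$. Let $a_i$ be the arrival times of $(S_i,t,D_{i-1})$ in a new realization, and put $D_i=D_{i-1}\wedge a_i$.

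Let $Z$ be an independent random schedule. We call the cascade $(Z,t,D_0)$, in its own realization, the *rival*, and denote its arrival times by $a'$.

**Lemma 4.** Suppose that $\mathbb E f(x,t,D_0\wedge a')\le\tau$ for every ticket $x$. Put $P=\mathbb E f(Z,t,D_0)$ and $K=\lceil2T/\ell\rceil$. For every $\beta\in(0,1]$,
$$\sum_{i=1}^m\mathbb E f(S_i,t+\ell,D_{i-1})\le\tau\sum_{i=1}^m\mathbb E|S_i|+12K\sqrt{m/\beta}\;P+2K\beta\sum_{i=1}^m\mathbb E f(S_i,t,D_0).$$

*Proof.* Let *probe* $i$ be the cascade $(S_i,t+\ell,D_{i-1})$ in yet another realization, with arrival times $\hat a_i$. Probes do not affect the sequence $D_i$. For a walk $z_0,\dots,z_n$ admissible for a probe, write $s_k=r(z_0)+t+k$. The probe traverses this walk at times $s_k+\ell$.

Fix $v\in V$ and a threshold $\theta<D_0(v)$. Say that a cascade *hits* if it reaches $v$ before time $\theta$. Define two events.

- $W_i$ is the event $\theta\le\hat a_i(v)<\theta+\ell$.
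- $L_i$ is the event that $W_i$ holds, the rival does not hit, and probe $i$ has an admissible walk to $v$ with $s_n<\theta$ and $s_k<a'(z_k)$ for all $k$.

Put $\kappa=\sqrt{m/\beta}\ge1$. Steps 1–4 prove that
$$\sum_i\Pr[W_i\setminus L_i]\le12\kappa\Pr[a'(v)<\infty]+2\beta\sum_i\Pr[a_i(v)<\infty].\tag{2}$$

**Step 1: a reverse search.** Give $v$ the label $\lambda(v)=\theta$ and all other nodes the label $-\infty$. Repeatedly take an unprocessed node $z$ with the largest finite label, and *examine* its incoming edges one at a time. To examine $e=(y,z)$, set
$$\mu_e=\min\{D_0(y),\lambda(z)-1\}$$
and draw a bit $\xi_e$ with mean $p_e$. If $\xi_e=1$, replace $\lambda(y)$ by $\max\{\lambda(y),\mu_e\}$.

A *state* of the search is the list of examined edges with their bits. In every state $\lambda\le D_0$. Nodes are taken in nonincreasing order of label, and the label of a node is fixed once it is taken. This has two consequences.

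- **(S1)** Each node $y\ne v$ with a finite label has a *witness edge* $e=(y,z)$ with $\xi_e=1$ and $\lambda(y)=\mu_e\le\lambda(z)-1$. Witness edges lead to $v$.
- **(S2)** If an edge into $z$ has been examined and $\lambda(z')>\lambda(z)$, then all edges into $z'$ have been examined.

With each state we associate a modified experiment. An examined edge $e=(y,z)$ takes the value $\xi_e$

- in the rival, if $a'(y)<\mu_e$;
- in phase $i$, if $a_i(y)<\mu_e\le D_{i-1}(y)$;
- in probe $i$, if $\mu_e\le D_{i-1}(y)$.

All other edge states are drawn independently as before. This is well defined because cascades are generated in order of time. The initial state gives the original experiment. In each state, the rival is independent of the phases and probes.

**Step 2: three claims valid in every state.** Call $D$ *open* if $D(v)\ge\theta$. On $W_i$, the function $D_{i-1}$ is open.

*Claim A. If $D_i$ is open, then $D_i\ge\lambda$. If the rival does not hit, then $a'\ge\lambda$.*

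Suppose $D_i(y)<\lambda(y)$ for some $y\ne v$, and let $e=(y,z)$ be its witness edge. Let $j\le i$ be the first index with $D_j(y)<\mu_e$. Then $j\ge1$ and $a_j(y)<\mu_e\le D_{j-1}(y)$, so $e$ is live in phase $j$. At time $a_j(y)+1$, node $z$ has either expired or been reached in that phase. In both cases $D_j(z)\le a_j(y)+1<\lambda(z)$. Repeating along witness edges gives $D_i(v)<\theta$.

Likewise, $a'(y)<\lambda(y)$ gives $a'(z)\le a'(y)+1<\lambda(z)$, since $\lambda\le D_0$. Repeating shows that the rival hits.

*Claim B. Suppose $W_i$ holds, and let $z_0,\dots,z_n=v$ be admissible for probe $i$. If $s_{k-1}\ge\lambda(z_{k-1})$ and $s_k<\lambda(z_k)$, then $e=(z_{k-1},z_k)$ has not been examined.*

Suppose it has. Then $s_{k-1}<\mu_e$, because $s_{k-1}<D_0(z_{k-1})$ and $s_{k-1}<\lambda(z_k)-1$.

If $D_{i-1}(z_{k-1})\ge\mu_e$, the probe uses $\xi_e$. So $\xi_e=1$ and $\lambda(z_{k-1})\ge\mu_e>s_{k-1}$, a contradiction.

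Otherwise $s_{k-1}+\ell<D_{i-1}(z_{k-1})<\mu_e$, and the probe reaches $z_k$ before time $\lambda(z_k)$. By Claim A, $D_{i-1}\ge\lambda$. Hence all witness edges are live for the probe, and it can follow them from $z_k$ without meeting an expired node. It reaches $v$ before $\theta$, which contradicts $W_i$.

*Claim C. $\Pr[W_i\mid D_{i-1}]\le\Pr[D_{i-1}\text{ is open and }D_i\text{ is not}\mid D_{i-1}]$. In particular, $\sum_i\Pr[W_i]\le1$.*

To compare the two probabilities, let phase $i$ and probe $i$ use the same draws on unexamined edges. On $W_i$, take an admissible walk of the probe to $v$ with $s_n<\theta$. Let $k$ be the least index with $s_k<\lambda(z_k)$.

If $k\ge1$, the edge $(z_{k-1},z_k)$ is unexamined by Claim B. For $1\le j<k$ we have $\lambda(z_j)\le s_j<\lambda(z_k)$, so $(z_{j-1},z_j)$ is unexamined by (S2). Thus $z_0,\dots,z_k$ is admissible for phase $i$, and $D_i(z_k)\le s_k<\lambda(z_k)$. By Claim A, $D_i$ is not open. The bound on the sum holds because the sequence $D_i$ stops being open at most once.

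**Step 3: examining one edge.** In each state, define
$$M=\sum_i\Pr[W_i\setminus L_i],\qquad g=\Pr[\text{the rival hits}].$$
Let $\rho(D)$ and $\hat\rho(D)$ be the probabilities that phase $i$ and probe $i$, respectively, hit when $D_{i-1}=D$. Put
$$U=\sum_i\mathbb E\big[\rho(1-\rho)+\hat\rho(1-\hat\rho)\big],$$
where the $i$th term is evaluated at $D_{i-1}$.

Consider a state whose next edge is $e=(y,z)$, and put $\alpha=p_e$ and $\mu=\mu_e$. Superscripts $0$ and $1$ refer to the two successor states, and $\mathbb E_\xi$ averages over them with weights $1-\alpha$ and $\alpha$. Call $D$ *fresh* if $D(y)\ge\mu$. The function $D_0$ is fresh.

Let $Y$ be the outcome of the rival. Let $X_i$ consist of $D_0,\dots,D_{i-1}$ and the realization of probe $i$. The bit $\xi_e$ is used by a phase or a probe only if the current expiry function is fresh, and a phase that uses it leaves a function that is not fresh. So each of $Y$, $X_i$ and $(D_0,\dots,D_m)$ uses the bit at most once. The current law of each is therefore the mixture of its two successor laws.

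Couple $Y^0$ with $Y^1$ by using the same draws apart from $\xi_e$. Independently of this, couple $X_i^0$ with $X_i^1$ in the same way.

*The change in $g$.* If $a'(y)\ge\mu$ in $Y^0$, then $Y^0=Y^1$. Otherwise $Y^1$ hits, by Claim A. Let $\Pi$ be the event that $Y^0$ has $a'(y)<\mu$ and does not hit. Then
$$\gamma:=g^1-g^0=\Pr[\Pi].$$
The same argument shows that, for each fresh and open value $D$ of $D_{i-1}$,
$$\rho^1(D)-\rho^0(D)=\Pr{}^0[D_i\text{ is open and not fresh}\mid D_{i-1}=D].\tag{3}$$

*The change in $U$.* Let $\chi_i$ be the indicator that $D_{i-1}$ is fresh and open, and put
$$Q=\sum_i\mathbb E\big[\chi_i\,(\rho^1-\rho^0+\hat\rho^1-\hat\rho^0)\big].$$
If $D$ is not fresh, then $\rho(D)$ and $\hat\rho(D)$ are the same in all three states, while $\Pr[D_{i-1}=D]$ is the average of its successor values. If $D$ is fresh, then $\Pr[D_{i-1}=D]$ is the same in all three states, while $\rho(D)$ and $\hat\rho(D)$ are averages. By the Cauchy–Schwarz inequality,
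$$U-\mathbb E_\xi U^\xi\ge\alpha(1-\alpha)\sum_i\mathbb E\big[\chi_i\big((\rho^1-\rho^0)^2+(\hat\rho^1-\hat\rho^0)^2\big)\big]\ge\alpha(1-\alpha)\frac{Q^2}{2m}.\tag{4}$$

*The change in $M$.* Let $I_i^{cd}$ be the indicator of $L_i$ for the pair $(X_i^c,Y^d)$. In the current state the bits $c$ and $d$ are independent, and in the successor states they are equal. Since $\Pr[W_i]$ is the average of its successor values,
$$M-\mathbb E_\xi M^\xi=\alpha(1-\alpha)\sum_i\mathbb E\big[I_i^{00}+I_i^{11}-I_i^{01}-I_i^{10}\big].$$
Outside $\Pi$, either $Y^0=Y^1$ or both hit, and the bracket vanishes. On $\Pi$ it equals $I_i^{00}-I_i^{10}$. If this is positive, then $W_i$ holds in $X_i^0$, and one of two cases occurs.

1. *$D_{i-1}^0$ is not fresh.* By Claim C, the sum over $i$ of $\Pr^0[W_i\text{ and }D_{i-1}\text{ is not fresh}]$ is at most the probability that some $D_j^0$ is open and not fresh. Splitting by the first such $j$ and using (3) bounds this by $\sum_j\mathbb E[\chi_j(\rho^1-\rho^0)]$.

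2. *$D_{i-1}^0$ is fresh.* Then $X_i^1$ differs from $X_i^0$ only in that $e$ is live for the probe. The walk required by $L_i$ is still present. So $I_i^{10}=0$ forces the probe to hit in $X_i^1$, although it does not hit in $X_i^0$. These events have total probability at most $\sum_i\mathbb E[\chi_i(\hat\rho^1-\hat\rho^0)]$.

The events used in these bounds depend only on the pairs $(X_i^0,X_i^1)$, so they are independent of $\Pi$. Also $\sum_i\Pr^0[W_i]\le1$. Hence
$$M-\mathbb E_\xi M^\xi\le\alpha(1-\alpha)\,\gamma\min\{1,Q\}.$$
We combine this with (4) and the inequality $\gamma Q\le\beta Q^2/(2m)+\kappa^2\gamma^2/2$ to get
$$(M-\beta U)-\mathbb E_\xi[M^\xi-\beta U^\xi]\le\alpha(1-\alpha)\min\{\gamma,\kappa^2\gamma^2\}.\tag{5}$$

**Step 4: induction over the search.** Let $\psi(g)=12\kappa g/(1+\kappa g)$. We show by backward induction that in every state
$$M-\beta U\le\psi(g).\tag{6}$$
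If $\kappa g>1$, this holds because $M\le1$ and $U\ge0$. So assume $\kappa g\le1$.

In a final state, all edges into nodes with finite labels have been examined. On $W_i$, take an admissible walk to $v$ with $s_n<\theta$. Claim B, applied backward from $v$, gives $s_k<\lambda(z_k)$ for all $k$. If the rival does not hit, Claim A now gives $L_i$. By independence and Claim C, $M\le g\le\psi(g)$.

In any other state, $g=\mathbb E_\xi g^\xi$, and direct calculation gives
$$\psi(g)-\mathbb E_\xi\psi(g^\xi)=\frac{12\,\alpha(1-\alpha)\,\kappa^2\gamma^2}{(1+\kappa g^0)(1+\kappa g)(1+\kappa g^1)}.$$
The denominator is at most $4(2+\kappa\gamma)\le12\max\{1,\kappa\gamma\}$. So this difference is at least the right side of (5), and (6) follows from the induction hypothesis.

In the initial state $\hat\rho\le\rho$, so $U\le2\sum_i\Pr[a_i(v)<\infty]$. Thus (6) gives (2).

**Step 5: summation.** A probe can reach $v$ only at a time in $[t+1+\ell,\,T+1)$. This interval is covered by the $K$ disjoint windows $[\theta,\theta+\ell)$ with $\theta=t+1+j\ell$ and $1\le j\le K$. Windows with $\theta\ge D_0(v)$ contain no arrival. So the left side of the lemma is the sum of $\Pr[W_i]$ over $i$, $v$ and the remaining windows.

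Summing (2) over $v$ and $\theta$ gives the last two terms of the lemma. For fixed $i$ and $v$, the events $L_i$ of different windows are disjoint. Each implies that the cascade $(S_i,t,D_0\wedge a')$ reaches $v$ in the realization of probe $i$. Their total probability over $v$ and $\theta$ is therefore at most
$$\mathbb E f(S_i,t,D_0\wedge a')\le\mathbb E\sum_{x\in S_i}f(x,t,D_0\wedge a')\le\tau\,\mathbb E|S_i|,$$
since $S_i$ is independent of $a'$. ∎

### 3.3 Bounding the Optimum

For a price $\tau>0$ per ticket, define the *surplus*
$$R(D,t,\tau)=\max_S\big(f(S,t,D)-\tau|S|\big)\ge0.$$
In exchange for a small delay and a small rise in price, the surplus can be cut by a constant factor.

**Lemma 5.** Let $t\ge-T$, $\ell>0$ and $0<\eta\le2^{-9}$. Put $K=\lceil2T/\ell\rceil$ and $R=R(D,t,\tau)$. There is a random expiry function $D'$, taking finitely many values, such that
$$\mathbb E\,R\big(D',t+\ell,(1+3\eta)\tau\big)\le2^{-8}R\qquad\text{and}\qquad OPT(D)\le\mathbb E\,OPT(D')+2^{31}K^3\eta^{-4}R.$$

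*Proof.* If $R=0$, take $D'=D$. Otherwise apply Lemma 3 with $n=\lceil R/(\eta\tau)\rceil$. Every schedule satisfies
$$f(S,t,D)\le R+\tau|S|.\tag{7}$$
So the resulting $Z$ meets the hypothesis of Lemma 4 with $D_0=D$ and with $(1+\eta)\tau$ in place of $\tau$. Moreover $P\le R+\tau(n-1)\le2R/\eta$.

Let $S_i$ attain $R(D_{i-1},t+\ell,(1+3\eta)\tau)$, and let $R_{i-1}$ be the expectation of this surplus. Put
$$\beta=\frac{\eta}{2K},\qquad m=\lceil2^{29}K^3\eta^{-3}\rceil,\qquad s=\sum_{i=1}^m\mathbb E|S_i|.$$
Then $12K\sqrt{m/\beta}\,P\le24\cdot2^{-14}mR\le2^{-9}mR$. Lemma 4 and (7) give
$$\sum_{i=0}^{m-1}R_i+(1+3\eta)\tau s\le(1+\eta)\tau s+2^{-9}mR+\eta(mR+\tau s),$$
and hence
$$\sum_{i=0}^{m-1}R_i+\eta\tau s\le2^{-8}mR.$$

Take $D'=D_m$. The functions $D_i$ decrease, so the expected surplus of $D'$ is at most each $R_i$. This proves the first assertion. By Lemma 2, applied to each phase, and by (7),
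$$OPT(D)-\mathbb E\,OPT(D')\le mR+\tau s\le2mR/\eta.$$
This proves the second, since $m\le2^{30}K^3\eta^{-3}$. ∎

Iterating the lemma gives the bound that takes the place of Lemma 2 of [1].

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1]$ and $H=\lceil(1+\delta)T\rceil$. For every DIC network and every schedule $S$,*
$$OPT_T\le(1+\eta)\,B\,\Delta_H(S)+C\,\delta^{-3}\eta^{-4}\,\sigma_H(S).$$

*Proof.* Fix $\tau_0>\Delta_H(S)$. For $j\ge0$, put
$$\eta_j=2^{-9-j}\eta,\qquad t_j=-2^{-j}\delta T,\qquad\ell_j=t_{j+1}-t_j,\qquad\tau_{j+1}=(1+3\eta_j)\tau_j.$$
Then $\tau_j\le(1+\eta)\tau_0$ and $K_j:=\lceil2T/\ell_j\rceil\le2^{j+3}/\delta$.

By submodularity, every schedule $S'$ has $\sigma_H(S')\le\sigma_H(S)+\tau_0|S'|$. By Property 1, this says $R(\bar D,t_0,\tau_0)\le\sigma_H(S)$.

Start from $D^{(0)}=\bar D$. Obtain $D^{(j+1)}$ from $D^{(j)}$ by Lemma 5 with the parameters of index $j$. Then
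$$\mathbb E\,R(D^{(j)},t_j,\tau_j)\le2^{-8j}\sigma_H(S),$$
and for every $k$,
$$OPT_T-\mathbb E\,OPT(D^{(k)})\le\sum_{j\ge0}2^{31}K_j^3\,\eta_j^{-4}\,2^{-8j}\sigma_H(S)\le2^{77}\delta^{-3}\eta^{-4}\sigma_H(S).$$
Since $t_k\le0$, Lemma 1 gives $OPT(D^{(k)})\le B\big(\tau_k+R(D^{(k)},t_k,\tau_k)\big)$. Let $k\to\infty$, and then let $\tau_0$ decrease to $\Delta_H(S)$. The theorem holds with $C=2^{77}$. ∎

### 3.4 Approximation Ratio

We return to T-Greedy. Fix the waiting times $w_j$ for now, and let $A_{J+1}$ be the final active set. Earlier cascades may still be running when stage $j$ starts. To account for them, let $A_j^+$ be the set of nodes reachable from $A_j$ by at most $T$ live edges. This is the set that would be active $T$ rounds later if no more seeds were used. Hence $A_j\subseteq A_j^+\subseteq A_{j+1}$.

**Lemma 6.** $OPT_T(G)\le\mathbb E|A_j^+|+\mathbb E\,OPT_T(G-A_j)$.

*Proof.* Run an optimal $T$-round strategy from the start, with the same live edges of $G$ as T-Greedy and with its own independent attempts. Call a node that it activates *clean* if the node is outside $A_j$ and is activated by an attempt or by a clean node. Every other node that it activates lies in $A_j^+$.

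Condition on the history of T-Greedy before stage $j$ and on the edges leaving nodes of $A_j$. The other edges keep their original independent laws. A strategy on $G-A_j$ can then simulate the optimal one. It uses the known states for edges leaving nodes of $A_j$, its real observations for edges of $G-A_j$ leaving clean nodes, and private samples for all other edges. It makes the attempts outside $A_j$ for real and simulates the rest.

The simulated run has the correct conditional law. By induction, each clean node is really active by its simulated activation time, so the observations needed are available. The conditional expected number of clean nodes is therefore at most $OPT_T(G-A_j)$. ∎

**Lemma 7.** With $c_j=(1-5\eta)\,b_j/B$,
$$\mathbb E|A_{j+1}|\ge\mathbb E|A_j|+c_j\,\mathbb E\,OPT_T(G-A_j).$$

*Proof.* Condition on the history before stage $j$. Let $S$ be the schedule of that stage, and let $\sigma=\sigma_{2T}(S)$, computed in $G-A_j$. Given $S$, the stage activates at least $\sigma$ new nodes in expectation.

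Suppose that (1) holds. If $b>1$, then $C\eta^{-4}\le\eta B/b_j$. Theorem 1 with $\delta=1$ gives
$$OPT_T(G-A_j)\le\big((1+\eta)^2+\eta\big)\frac{B}{b_j}\,\sigma\le(1+4\eta)\frac{B}{b_j}\,\sigma.$$
If $b=1$, the same bound follows from Lemma 1 and the second part of (1). Finally, (1) holds with probability at least $1-\eta$, and $(1-\eta)/(1+4\eta)\ge1-5\eta$. ∎

We can now state the main result.

**Theorem 2.** *For every DIC network, every limit $T$ and every $\varepsilon\in(0,1)$, T-Greedy uses at most $B$ seeds and observes the active set $O(\varepsilon^{-5})$ times. Within $O(T/\varepsilon^5)$ rounds it activates at least $(1-1/e-\varepsilon)\,OPT_T$ nodes in expectation. Its computation takes time polynomial in $N$ and $1/\varepsilon$.*

*Proof.* We have $b\ge\eta^5B/(2C)$, so $J=O(\eta^{-5})$. The stages take $2TJ$ rounds. The extra waits occur only if $B<1/\eta$, and then add $O(T/\eta^2)$ rounds. The computation time is treated in Sec. 3.5.

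For fixed waiting times, put
$$d_j=\max\{0,\,OPT_T-\mathbb E|A_j|\},\qquad d_j^+=\max\{0,\,OPT_T-\mathbb E|A_j^+|\}.$$
Then $d_1=OPT_T$ and $d_j\ge d_j^+\ge d_{j+1}$. Lemmas 6 and 7 give
$$d_{j+1}\le d_j-c_jd_j^+=(1-c_j)\,d_j+c_j\,(d_j-d_j^+).$$
Since $\sum_jc_j=1-5\eta$, it follows that
$$d_{J+1}\le e^{-1+5\eta}\,OPT_T+\sum_jc_j\,(d_j-d_j^+).\tag{8}$$

If $B\ge1/\eta$, then every $c_j\le\eta$. Also $\sum_j(d_j-d_j^+)\le\sum_j(d_j-d_{j+1})\le OPT_T$. So the sum in (8) is at most $\eta\,OPT_T$.

If $B<1/\eta$, we average over the waiting times. The term $j=1$ is zero. For $j\ge2$, fix $w_1,\dots,w_{j-2}$. The value of $d_j^+$ at $w_{j-1}=w$ equals the value of $d_j$ at $w_{j-1}=w+1$. Hence the differences $d_j-d_j^+$ telescope over $w$, and their mean is at most $OPT_T/\lceil1/\eta\rceil$. The sum in (8) again has mean at most $\eta\,OPT_T$.

In both cases the expected spread is at least
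$$(1-e^{-1+5\eta}-\eta)\,OPT_T\ge(1-1/e-6\eta)\,OPT_T.\qquad∎$$

Taking $T=N+B$ recovers the guarantee of [1], up to $\varepsilon$.

**Corollary 1.** *T-Greedy is a $(1-1/e-\varepsilon)$-approximation for adaptive influence maximization without a round limit.*

### 3.5 Implementation Issues

It remains to prove (1). The marginal gain of a ticket $(u,i)\notin S$ is $q_u$ times the mean of a random variable in $[0,N]$. This variable counts the nodes that $u$, if active in round $i$, reaches by round $H$ and that $S$ does not. One simulation gives one sample.

Put $\zeta=\eta/(4B)$. There are at most $NTB$ means to estimate. By Hoeffding's inequality, with $O(N^2\zeta^{-2}\log(2NTB/\eta))$ new samples for each, all estimates are within $\zeta$ with probability at least $1-\eta$. This takes time polynomial in $N$ and $1/\eta$.

Since $q_u\le\Delta_H(\emptyset)$, each choice then falls short of the best marginal gain by at most $2\zeta\Delta_H(\emptyset)$. For the output $S$, the first choice gives
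$$\sigma_H(S)\ge(1-\eta/2)\,\Delta_H(\emptyset),$$
which implies the second part of (1). By submodularity, each of the $b$ choices gains at least $\Delta_H(S)-2\zeta\Delta_H(\emptyset)$. Therefore
$$\Delta_H(S)\le\sigma_H(S)/b+4\zeta\,\sigma_H(S)\le(1+\eta)\,\sigma_H(S)/b.$$

## 4 Non-adaptive Seeding Strategy

When there is no time for several stages, we use a single schedule. Let **S-Greedy** with horizon $H$ be Rule 1 with size $B$ and accuracy $1/2$. By (1), its output satisfies
$$B\,\Delta_H(S)\le\tfrac32\,\sigma_H(S)\tag{9}$$
with probability at least $1/2$.

**Theorem 3.** *For $\delta\in(0,1]$ and $H=\lceil(1+\delta)T\rceil$, S-Greedy activates $\Omega(\delta^3)\,OPT_T$ nodes in expectation within $H$ rounds.*

*Proof.* When (9) holds, Theorem 1 with $\eta=1$ gives $OPT_T\le(3+C\delta^{-3})\,\sigma_H(S)$. ∎

With no extra rounds there is no head start to spend. In this case we follow the counting argument of [11, Theorem 2], with Lemmas 2 and 3 in place of deleting active nodes.

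**Theorem 4.** *With $H=T$, S-Greedy activates $\Omega(\log\log N/\log N)\,OPT_T$ nodes in expectation within $T$ rounds.*

*Proof.* Let $\varphi=\max_{|S|\le B}\sigma_T(S)$. Let $k$ be the least positive integer with $k^k\ge NTB$, so that $k=O(\log N/\log\log N)$.

Start from $D_0=\bar D$. For $i=1,\dots,k$, apply Lemma 3 to $D_{i-1}$ with $t=0$ and $n=B$. Put $D_i=D_{i-1}\wedge a$, where $a$ gives the arrival times of the resulting cascade. By Lemma 2,
$$OPT_T\le k\varphi+\mathbb E\,OPT(D_k).$$

Fix a ticket $x$. Given the past, $f(x,0,D_i)$ has mean at most $\varphi/B$, so it exceeds $k\varphi/B$ with probability at most $1/k$. It is also nonincreasing in $i$. Hence
$$\Pr[f(x,0,D_k)>k\varphi/B]\le k^{-k}.$$
There are $NT$ tickets, and $f(x,0,D_k)\le\varphi$ always. Lemma 1 gives
$$\mathbb E\,OPT(D_k)\le k\varphi+B\cdot NT\,k^{-k}\varphi\le(k+1)\,\varphi.$$
Thus $OPT_T\le(2k+1)\varphi$. When (9) holds, submodularity gives $\varphi\le\sigma_T(S)+B\Delta_T(S)\le\frac52\sigma_T(S)$. ∎

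## 5 Conclusion and Future Work

We have shown that the ratio $1-1/e$ for adaptive seeding in the DIC model does not require waiting for cascades to end. Up to $\varepsilon$, it can be reached against the optimum for any round limit $T$, in $O(T/\varepsilon^5)$ rounds. Any fixed fraction of extra time already gives a constant ratio.

Two questions remain. The first is whether a constant ratio is possible within exactly $T$ rounds. Our proof uses the head start to divide arrival times into boundedly many windows, and without it we obtain only Theorem 4. The second is the true dependence on $\varepsilon$. We have not optimized the exponent or the constant $C$, and the constant would have to be far smaller before the bounds could guide the choice of batch sizes in practice.
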